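\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{\bm{s}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bPh}{\widehat{\bm{P}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\Pih}{\widehat{\Pi}}
\newcommand{\Pid}{\widehat{\Pi}_{\mathrm{ID}}}
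\newcommand{\Psw}{\widehat{\Pi}_{\mathrm{SW}}}
\newcommand{\rel}{\rho^{\mathrm{rel}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Weakly-Coupled MDPs at the Optimal Rate,\\ Uniformly in the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an average-reward weakly-coupled Markov decision process (WCMDP) with $N$ heterogeneous, uniformly mixing arms, and suppose that $n$ transitions are sampled from every state-action pair of every arm. Wu, Zurek, Wang and Xie (2026) learn a policy with optimality gap $\widetilde O(N/\sqrt n+1/\sqrt N)$. Under the same assumption, we prove that the minimax gap for learning a stationary policy is $\Theta(1/\sqrt n)$, uniformly in $N$. Thus both the factor $N$ and the floor $1/\sqrt N$ can be removed, and the total sample complexity is $\Theta(N/\epsilon^2)$ for all small $\epsilon$. The upper bound uses exact planning in the empirical model. For the polynomial-time algorithm of Wu et al., we prove the bound $O(1/\sqrt n+1/\sqrt N)$, whose first term also has optimal dependence on the mixing time. For homogeneous restless bandits, under their structural assumptions, a number of samples independent of $N$ gives a gap exponentially small in $N$. Our main tool is a structural theorem: single-arm mixing forces the optimal bias of the whole system to change by only $O(1/N)$ when one arm changes state, whatever the budgets are.
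\end{abstract}

\noindent\textbf{Keywords:} Weakly-coupled MDPs, restless bandits, minimax sample complexity, coupling.

\section{Introduction}

A \emph{weakly-coupled Markov decision process} (WCMDP) describes $N$ controlled Markov chains, called arms, that move independently but draw on common per-period budgets. It is a standard model for maintenance, scheduling and other allocation problems, and the \emph{restless bandit} (RB) of \citet{whittle} is its best-known instance. Since the joint state space has size exponential in $N$, tabular learning guarantees say little about such systems.

\citet{wu} gave the first polynomial PAC guarantee for heterogeneous average-reward WCMDPs, and to our knowledge it remains the best one. With $n$ samples per state-action pair of each arm, and assuming that each arm mixes uniformly, their plug-in policy has per-arm optimality gap at most
\begin{equation}\label{eq:old}
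C_1\sqrt{S+\log(SAN/\eta)}\,\frac{N}{\sqrt n}+\frac{C_2}{\sqrt N}
\end{equation}
with probability $1-\eta$. Here $S$ and $A$ count the states and actions of one arm. The first term asks for about $N^3/\epsilon^2$ samples in total to reach accuracy $\epsilon$. The second does not decrease with $n$, so \eqref{eq:old} certifies no accuracy below order $1/\sqrt N$ from any amount of data. This leaves a basic question:
\begin{quote}
\emph{Does coupling $N$ arms through budgets increase the data needed per arm, or limit the accuracy that can be learned?}
\end{quote}
We show that it does neither. The table compares the optimality gaps, with the single-arm parameters, the budgets and $\eta$ held fixed.

\begin{center}
\begin{tabular}{llll}
\toprule
Setting & \citet{wu} & This paper & \\
\midrule
WCMDP, minimax rate & $\widetilde O(N/\sqrt n+1/\sqrt N)$ & $\Theta(1/\sqrt n)$ & Thms.~\ref{thm:main}, \ref{thm:lower}\\
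WCMDP, ID policy & $\widetilde O(N/\sqrt n+1/\sqrt N)$ & $O(1/\sqrt n+1/\sqrt N)$ & Thm.~\ref{thm:id}\\
Homogeneous RB & $O(N/\sqrt n+e^{-cN})$ & $O(e^{-cN})$ once $n\ge C$ & Thm.~\ref{thm:rb}\\
\bottomrule
\end{tabular}
\end{center}

The first row is attained by solving the empirical MDP exactly, which in general takes time exponential in $N$. The other two rows use polynomial-time algorithms, and the second concerns the algorithm of \citet{wu} unchanged.

The main new ingredient is a bound on the bias function of the $N$-armed system, the object that the Lyapunov framework of \citet{wu} is designed to avoid. Suppose one arm starts in the wrong state. Let it take the zero-cost action while all other arms behave as if it had started in the right state. This respects every budget. We show that the idle arm meets its imagined copy in expected time $O(S\tau^2)$, where $\tau$ is the single-arm mixing time, and from then on nothing more is lost. The difficulty is that the imagined copy is steered by the whole system, whereas mixing is assumed only for stationary single-arm policies. The outcome is that the optimal value function is Lipschitz in Hamming distance. The estimation errors of the arms are then averaged rather than added.

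\section{Related Work}

Three strands of the literature bear on our results.

\emph{Planning for average-reward RBs/WCMDPs.}
The ID policy was introduced for RBs by \citet{hongID} and extended to heterogeneous WCMDPs by \citet{zhang}, with gap $O(1/\sqrt N)$. For homogeneous systems satisfying non-degeneracy and stability conditions, the gap improves to $e^{-\Omega(N)}$ for RBs \citep{gast,hongTS} and to $O(1/N)$ for WCMDPs \citep{hong26}. These works compare with an LP relaxation, while Theorem~\ref{thm:main} compares directly with the optimal policy. The idea of letting real arms follow virtual ones comes from \citet{hongFTVA}. There the virtual arms follow a single-arm policy, and their synchronization with the real arms is an assumption. Here they follow an optimal $N$-armed policy, and synchronization is proved.

\emph{Learning for average-reward RBs/WCMDPs.}
The closest work is \citet{wu}. We adopt its model and assumptions, and we use its LP perturbation theorem for RBs. \citet{xiong} prove regret bounds for index policies. \citet{am} bound the Bayesian regret against the Whittle index policy, assuming a bound on the ergodicity coefficient of the joint chain. They improve the dependence on $N$ under the further assumption that the joint bias is Lipschitz. Theorem~\ref{thm:lip} derives a property of this kind for the optimal policy from single-arm mixing alone. Comparing product kernels one factor at a time is standard for factored MDPs \citep{osband}.

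\emph{Sample complexity of tabular average-reward MDPs.}
The minimax complexity of a single MDP is $\widetilde\Theta(SA\tau/\epsilon^2)$ under uniform mixing \citep{jin,wbg}. The mixing time can be replaced by the optimal bias span \citep{zc24}, and the logarithmic factor is now known \citep{zc26}. We borrow two devices from the tabular literature: the reduction to a discounted problem \citep{jin} and the total-variance argument \citep{azar}.

\section{Problem Setup}

\paragraph{General notation.}
Write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. The span of a function is its maximum minus its minimum. Distributions are row vectors, $\TV$ is total variation distance and $\KL$ is relative entropy. For a kernel $P$, a function $f(s,a)$ and a stationary policy $\pi$, we write $P^\pi$ and $f^\pi$ for their averages over $a\sim\pi(\cdot\mid s)$. Stationary policies may be randomized.

\subsection{Weakly-Coupled MDPs}

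Every arm has state space $\cS$ and action space $\cA$, of sizes $S$ and $A$. Arm $i$ has an unknown kernel $P_i$, a known reward $r_i$ and known costs $c_{k,i}$ for $k\in[K]$. After rescaling, rewards and costs lie in $[0,1]$. Action $0$, which we call \emph{idle}, has zero cost in every state. The joint kernel and reward are
\[
\bP(\bs'\mid\bs,\ba)=\prod_{i}P_i(s_i'\mid s_i,a_i),\qquad \bm r(\bs,\ba)=\frac1N\sum_i r_i(s_i,a_i).
\]
An action $\ba$ is feasible at $\bs$ if $\sum_i c_{k,i}(s_i,a_i)\le\alpha_kN$ for all $k$. We take $\alpha_k\in(0,1]$, since larger budgets never bind, and set $\alpha=\min_k\alpha_k$. For a feasible stationary policy $\Pi$, let $\rho^\Pi(\bs_0)$ be the long-run average of the expected reward $\bm r$ from $\bs_0$, and let $\rho^\star(\bs_0)=\max_\Pi\rho^\Pi(\bs_0)$.

\subsection{LP Relaxation}

An \emph{occupancy measure} of a kernel $P$ is a distribution $y$ on $\cS\times\cA$ satisfying $\sum_{s,a}y(s,a)P(s'\mid s,a)=\sum_a y(s',a)$ for all $s'$. It induces the policy $\pi(a\mid s)\propto y(s,a)$, taken uniform at states of zero mass, and it is a stationary state-action law of that policy. The relaxation is
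\begin{equation}\label{eq:lp}
\rel=\max\Big\{\frac1N\sum_i\langle y_i,r_i\rangle:\ y_i\text{ an occupancy measure of }P_i,\ \ \frac1N\sum_i\langle y_i,c_{k,i}\rangle\le\alpha_k\ \forall k\Big\}.
\end{equation}
The long-run frequencies of any feasible policy satisfy these constraints, so $\rho^\star(\bs_0)\le\rel$.

\subsection{Restless Bandits}

In a homogeneous RB all arms share $(P,r)$, the actions are $\{0,1\}$, and exactly $\alpha N$ arms take action $1$ at each step. Here $\alpha\in(0,1)$ and $\alpha N$ is an integer. The relaxation maximizes $\langle y,r\rangle$ over occupancy measures of $P$ with $\sum_s y(s,1)=\alpha$, and its value $\rel$ again bounds $\rho^\star$. Its dual minimizes $g-\alpha\lambda$ over $(g,\lambda,h)$ subject to
\begin{equation}\label{eq:slack}
\Psi(s,a):=g+h(s)-r(s,a)-\lambda a-\sum_{s'}P(s'\mid s,a)h(s')\ge0\qquad\text{for all }s,a.
\end{equation}

\section{Learning via a Plug-In Approach}\label{sec:alg}

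\subsection{Constructing Empirical MDPs}

Let $\Ph_i(\cdot\mid s,a)$ be the empirical law of $n$ draws from $P_i(\cdot\mid s,a)$, all draws being independent, and let $\bPh$ be the product of the $\Ph_i$. For an RB we sample only one arm and obtain a single estimate $\Ph$. Given a failure probability $\eta\in(0,1)$, put
\begin{equation}\label{eq:delta}
\delta=\sqrt{\frac{S+\log A+N^{-1}\log(1/\eta)}{n}}.
\end{equation}

\subsection{Plug-In Approach for WCMDPs with Exact Planning}

Let $\Pih$ be any deterministic stationary optimal policy of the discounted MDP with kernel $\bPh$, reward $\bm r$, the given feasible actions, and discount factor $\gamma=(1-\delta)^+$.

\subsection{Plug-In Approach for WCMDPs with the ID Policy}\label{sec:idpolicy}

We recall the policy $\Pid$ of \citet{wu}. Solve \eqref{eq:lp} with $\Ph_i$ in place of $P_i$, obtaining $\yh_i$ and induced policies $\pih_i$. Put $\widehat C_{k,i}=\langle\yh_i,c_{k,i}\rangle$, and call $k$ \emph{active} if $\sum_i\widehat C_{k,i}\ge\alpha_kN/2$. With $d=\lceil(4-\alpha)K/\alpha\rceil$, renumber the arms so that
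\begin{equation}\label{eq:blocks}
\sum_{i=\ell d+1}^{(\ell+1)d}\widehat C_{k,i}\ge\frac\alpha4\qquad\text{for every active }k\text{ and }0\le \ell<\lfloor N/d\rfloor.
\end{equation}
The greedy ID reassignment of \citet{zhang} achieves this. It places at most $K$ chosen arms in each block, and each active $k$ has at least $\alpha N/(4-\alpha)\ge KN/d$ arms with $\widehat C_{k,i}\ge\alpha/4$ to choose from.

At time $t$, each arm draws an ideal action $A^\circ_{i,t}\sim\pih_i(\cdot\mid S_{i,t})$. Let $N_t$ be the largest $j\le N$ for which the ideal actions of arms $1,\dots,j$ fit within all budgets. Arms $i\le N_t$ take their ideal actions and the others idle.

\subsection{Plug-In Approach for RBs with a Switching Policy}\label{sec:switch}

Solve the empirical RB relaxation, obtaining $\yh$ with state marginal $\muh$ and policy $\pih$. Suppose that $\muh>0$, that exactly one state $\tilde s$ has mass on both actions, and that
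\begin{equation}\label{eq:phi}
\widehat\Phi=\Ph^{\pih}-\one\muh-\big(\pih(1\mid\cdot)-\alpha\one\big)\big(\Ph(\cdot\mid\tilde s,1)-\Ph(\cdot\mid\tilde s,0)\big)
\end{equation}
has spectral radius below one. If any of these fails, return an arbitrary feasible policy. Otherwise define
\[
\Uh=\sum_{k\ge0}\widehat\Phi^k(\widehat\Phi^\top)^k,\quad \|v\|_{\Uh}^2=v\Uh v^\top,\quad \vartheta=\frac{\min_a\yh(\tilde s,a)}{\sqrt S},\quad \cE=\{x:\|x-\muh\|_{\Uh}\le\vartheta\}.
\]
Let $x_t$ be the empirical distribution of the $N$ arm states. The stationary policy $\Psw$ has two rules.
\begin{itemize}
\item \emph{Local rule, if $x_t\in\cE$.} An arm in a state $s\ne\tilde s$ takes the unique action with $\yh(s,a)>0$. The arms in $\tilde s$ bring the number of active arms to $\alpha N$. Section~\ref{sec:rbproof} checks that this is possible.
\item \emph{ID rule, if $x_t\notin\cE$.} All arms draw ideal actions from $\pih$. The longest prefix of arms requesting at most $\alpha N$ ones and at most $(1-\alpha)N$ zeros takes them. The remaining arms complete the budget.
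\end{itemize}
The local rule and the weighted norm are those of \citet{hongTS}, and the ID rule is that of \citet{hongID}.

\section{Main Results}

\subsection{Main Results for WCMDPs}

We work under Assumption~1 of \citet{wu}. None of the policies above uses the value of $\tau$.

\begin{assumption}[Single-arm uniform mixing]\label{ass:mix}
There is an integer $\tau\ge1$ such that, for every arm $i$ and stationary policy $\pi$, the chain $P_i^\pi$ has a unique stationary law $\mu_i^\pi$ and $\max_s\TV\big((P_i^\pi)^\tau(s,\cdot),\mu_i^\pi\big)\le1/4$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:mix} hold. For all $N,n\ge1$, with probability at least $1-\eta$, every initial state $\bs_0$ satisfies
\[
\rho^\star(\bs_0)-\rho^{\Pih}(\bs_0)\le1000\,S\tau^2\sqrt{\frac{S+\log A+N^{-1}\log(1/\eta)}{n}}.
\]
\end{theorem}

The bound does not grow with $N$, tends to zero as $n\to\infty$, and involves neither $K$ nor the budgets. The factor $N$ in \eqref{eq:old} can also be removed without changing the algorithm.

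\begin{theorem}\label{thm:id}
Let Assumption~\ref{ass:mix} hold, and let $\delta$ be as in \eqref{eq:delta}. There is a universal constant $C$ such that, for all $N,n\ge1$, with probability at least $1-\eta$, every $\bs_0$ satisfies
\[
\rho^\star(\bs_0)-\rho^{\Pid}(\bs_0)\le C\,\frac{K}{\alpha^2}\sqrt\tau\,\delta+C\Big(\frac{K\tau}{\alpha^2}\Big)^{3/2}\frac1{\sqrt N}.
\]
\end{theorem}

For example, a gap of order $1/\sqrt N$ now takes $O(N^2)$ samples in total, where \eqref{eq:old} asks for $\widetilde O(N^4)$. The next theorem gives the matching lower bound.

\begin{theorem}\label{thm:lower}
Let $N,M\ge1$ and $\tau\ge2$ be integers. Consider any learner that makes at most $M$ queries to the generative model in total, possibly adaptively, and returns a stationary policy $\Pi$ of the $N$-armed system. There is a WCMDP with $S=A=2$ satisfying Assumption~\ref{ass:mix} on which, with probability at least $1/20$,
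\[
\rho^\star(\bs_0)-\rho^{\Pi}(\bs_0)\ge\frac1{200}\min\Big\{1,\sqrt{N\tau/M}\Big\}\qquad\text{for all }\bs_0.
\]
\end{theorem}

Taking $M=4Nn$ gives a lower bound of order $\min\{1,\sqrt{\tau/n}\}$. Larger $S$ and $A$ are covered by duplicating an action and adding unreachable copies of a state. Hence, for fixed $S,A,\tau\ge2$ and $\eta<1/20$, the minimax gap is $\Theta(1/\sqrt n)$ and the total sample complexity is $\Theta(N/\epsilon^2)$, uniformly in $N$ and in small $\epsilon$. The first term of Theorem~\ref{thm:id} is optimal in $\tau$ as well. We do not claim that the factor $S\tau^2$ in Theorem~\ref{thm:main} is optimal. Some restriction on the output is needed in Theorem~\ref{thm:lower}, because a policy with unlimited memory could learn during deployment at no long-run cost. All our policies are stationary.

\paragraph{Computation.}
Fix $S,A,K,\alpha,\tau,\eta$ and a target $\epsilon$. Use $\Pid$ when the second term in Theorem~\ref{thm:id} is at most $\epsilon/2$, and use $\Pih$ otherwise, in which case $N=O(\epsilon^{-2})$. This attains gap $\epsilon$ for every $N$ with $n=O(\epsilon^{-2})$, in time $\mathrm{poly}(N,1/\epsilon)+\exp(O(\epsilon^{-2}))$.

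Polynomial time in both $N$ and $1/\epsilon$ cannot be expected, by the classical reduction for two-dimensional knapsack \citep[Ch.~9]{kpp}. Take $S=1$, $A=K=2$, $\alpha_1=\alpha_2=1/4$ and $N$ even. Let action $a$ earn $a$, and let action $1$ cost $(v_i,1-v_i)$, where the $v_i\in[0,1]$ have mean $1/2$. Then $\rho^\star=1/2$ if the $v_i$ split into two halves of equal size and sum, and $\rho^\star\le1/2-1/N$ otherwise. So planning to accuracy $1/(2N)$ is NP-hard even with known dynamics.

\subsection{Main Results for RBs}

The following restates Assumptions~2 and~3 of \citet{wu}. It replaces Assumption~\ref{ass:mix}.

\begin{assumption}\label{ass:rb}
The RB relaxation has an optimal solution $y^\star$, with marginal $\mu^\star$ and policy $\pi^\star$, such that:
(i) $P^{\pi^\star}$ is irreducible and aperiodic;
(ii) exactly one state $\tilde s$ has mass on both actions;
(iii) the matrix \eqref{eq:phi} formed from $(P,\mu^\star,\pi^\star)$ has spectral radius below one;
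(iv) some optimal dual solution has $\Psi(s,a)>0$ whenever $y^\star(s,a)=0$.
\end{assumption}

\begin{theorem}\label{thm:rb}
Let Assumption~\ref{ass:rb} hold. There are $C,c>0$, depending only on $(P,r,\alpha)$, such that if $n\ge C\log(2/\eta)$, then with probability at least $1-\eta$,
\[
\rho^\star(\bs_0)-\rho^{\Psw}(\bs_0)\le Ce^{-cN}\qquad\text{for all admissible $N$ and all }\bs_0.
\]
\end{theorem}

Theorem~2 of \citet{wu} has an additional term of order $N/\sqrt n$, so it needs exponentially many samples to certify such a gap.

\subsection{Sensitivity of the Optimal Value to One Arm}

Call a single-arm kernel $P$ \emph{$\tau$-mixing} if, for every stationary $\pi$, any two rows of $(P^\pi)^\tau$ are within total variation distance $1/2$. Under Assumption~\ref{ass:mix}, every $P_i$ is $\tau$-mixing. Since the Dobrushin coefficient is submultiplicative, a $\tau$-mixing kernel satisfies, for all initial laws $\nu,\nu'$,
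\begin{equation}\label{eq:w}
\TV\big(\nu(P^\pi)^t,\nu'(P^\pi)^t\big)\le w_t:=2^{-\lfloor t/\tau\rfloor},\qquad\text{and}\qquad\sum_{t\ge0}w_t=2\tau.
\end{equation}

\begin{theorem}\label{thm:lip}
Let $V$ be the optimal $\gamma$-discounted value function of any WCMDP, where $\gamma\in[0,1)$. Let $\bs$ and $\bx$ differ only in coordinate $i$. Then $|V(\bs)-V(\bx)|\le\frac1{N(1-\gamma)}$. If $P_i$ is $\tau$-mixing, then also
\[
|V(\bs)-V(\bx)|\le\frac HN,\qquad H:=164\,S\tau^2 .
\]
\end{theorem}

Nothing is assumed about the other arms. Under Assumption~\ref{ass:mix}, letting $\gamma\uparrow1$ along a subsequence shows that $\rho^\star$ does not depend on the initial state. It also yields a solution of the average-reward optimality equation that changes by at most $H/N$ per coordinate, and so has span at most $H$ for every $N$.

\section{A Lipschitz Framework for Sample Complexity Analysis}

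Measure the error of arm $i$ by
\[
Z_i=\max_{s,a}\TV\big(\Ph_i(\cdot\mid s,a),P_i(\cdot\mid s,a)\big),\qquad
\zeta_i=\max_{s,a}\KL\big(\Ph_i(\cdot\mid s,a)\,\|\,P_i(\cdot\mid s,a)\big).
\]
The factor $N$ in \eqref{eq:old} comes from bounding $(\bP-\bPh)f$ through the sup norm of $f$. We use its coordinatewise variation instead. Call $f:\cS^N\to\mathbb R$ \emph{$(L_i)$-Lipschitz} if changing coordinate $i$ changes $f$ by at most $L_i/N$. Replacing the factor $P_i$ by $\Ph_i$ in a product law then changes the mean of $f$ by at most $L_iZ_i/N$. Doing so for one arm after another gives
\begin{equation}\label{eq:transfer}
\big|[(\bP-\bPh)f](\bs,\ba)\big|\le\frac1N\sum_iL_iZ_i\qquad\text{for all }\bs,\ba.
\end{equation}

\begin{lemma}\label{lem:frame}
Let $V$ and $\Vh$ be the optimal $\gamma$-discounted values under $\bP$ and $\bPh$, and let $\Pih$ be optimal under $\bPh$. If $V$ is $(L_i)$-Lipschitz and $\Vh$ is $(\widehat L_i)$-Lipschitz, then for every $\bs_0$,
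\[
\rho^\star(\bs_0)-\rho^{\Pih}(\bs_0)\le\frac1N\sum_i\Big[(1-\gamma)L_i+(L_i+\widehat L_i)Z_i\Big].
\]
\end{lemma}

\begin{proof}
Put $e=\frac1N\sum_iL_iZ_i$ and $\widehat e=\frac1N\sum_i\widehat L_iZ_i$. By \eqref{eq:transfer},
$\Vh=\bm r^{\Pih}+\gamma\bPh^{\Pih}\Vh\le\bm r^{\Pih}+\gamma\bP^{\Pih}\Vh+\widehat e$.
Multiplying by the Ces\`aro limit of the powers of $\bP^{\Pih}$ gives
\[
\rho^{\Pih}(\bs_0)\ge(1-\gamma)\min\Vh-\widehat e .
\]
Let $\Pi$ be discount-optimal under $\bP$. Then $V\le\bm r^\Pi+\gamma\bPh^\Pi V+e$ and $\Vh\ge\bm r^\Pi+\gamma\bPh^\Pi\Vh$. Subtracting gives $(1-\gamma)\max(V-\Vh)\le e$, so
\[
(1-\gamma)\min\Vh\ge(1-\gamma)\min V-e\ge(1-\gamma)\max V-\frac{1-\gamma}{N}\sum_iL_i-e .
\]
Finally, every feasible stationary $\Pi'$ satisfies $V\ge\bm r^{\Pi'}+\gamma\bP^{\Pi'}V$. Multiplying by its Ces\`aro limit gives $\rho^{\Pi'}(\bs_0)\le(1-\gamma)\max V$. The three inequalities prove the claim.
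\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof roadmap.}
We apply Theorem~\ref{thm:lip}, proved in Section~\ref{sec:lipproof}, to both the true and the empirical system. When $n$ does not grow with $N$, some empirical arms may fail to mix. The discount factor limits their effect, so only the average error over the arms has to be controlled.

\paragraph{Model accuracy.}
We use the following bound of \citet[Theorem~I.3]{agrawal}. If $\widehat p$ is the empirical law of $n$ independent draws from a law $p$ on $S$ points, then $\E e^{t\KL(\widehat p\|p)}\le(1-t/n)^{-(S-1)}$ for $0\le t<n$.

\begin{lemma}\label{lem:acc}
With probability at least $1-\eta$, we have $\frac1N\sum_i\zeta_i\le2\delta^2$. On this event, $\frac1N\sum_iZ_i^2\le\delta^2$ and $\frac1N\sum_iZ_i\le\delta$.
\end{lemma}

\begin{proof}
Summing over $(s,a)$ gives $\E e^{n\zeta_i/2}\le SA2^{S-1}\le Ae^S$. The $\zeta_i$ are independent, so by Markov's inequality $\frac n2\sum_i\zeta_i\le N(S+\log A)+\log(1/\eta)$ with probability at least $1-\eta$. The other two bounds follow from Pinsker's inequality $Z_i^2\le\zeta_i/2$ and Cauchy--Schwarz.
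\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial if $\delta\ge1$, so assume $1-\gamma=\delta<1$ and work on the event of Lemma~\ref{lem:acc}. By Theorem~\ref{thm:lip} we may take $L_i=H$.

Suppose $Z_i\le1/(16\tau)$. For any $\pi$, corresponding rows of $(\Ph_i^\pi)^{2\tau}$ and $(P_i^\pi)^{2\tau}$ are within distance $2\tau Z_i\le1/8$. By \eqref{eq:w}, any two rows of $(\Ph_i^\pi)^{2\tau}$ are then within $\frac14+\frac28=\frac12$. So $\Ph_i$ is $2\tau$-mixing, and Theorem~\ref{thm:lip} allows $\widehat L_i=4H$.

If instead $Z_i>1/(16\tau)$, take $\widehat L_i=1/\delta$. Then $\widehat L_iZ_i\le16\tau Z_i^2/\delta$.

Together, the two cases give $\frac1N\sum_i\widehat L_iZ_i\le4H\delta+16\tau\delta$. Lemma~\ref{lem:frame} now bounds the gap by $(6H+16\tau)\delta\le1000S\tau^2\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}

\paragraph{Proof roadmap.}
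Lemma~\ref{lem:occ} shows that the empirical LP predicts stationary rewards and costs to within $O(\sqrt\tau\delta)$. We then analyze $\Pid$ directly in the true system. As in \citet{hongID} and \citet{zhang}, we follow sums over prefixes of the arms (Lemma~\ref{lem:prefix}). A high moment of the number of overruled arms takes the place of their Lyapunov function.

Throughout, fix data in the event of Lemma~\ref{lem:acc}. The letter $C$ denotes universal constants, and
\[
\Delta=8\sqrt\tau\,\delta,\qquad \kappa=\frac{\alpha}{4d},\qquad p=\frac{4\tau}{\kappa}.
\]
Since $3K\le d\le4K/\alpha$, we have $12K\le1/\kappa\le16K/\alpha^2$ and $p\ge48K\tau$.

\begin{lemma}\label{lem:occ}
Let $y$ and $y'$ be stationary state-action laws of one policy $\pi$ under $P_i$ and $\Ph_i$, respectively. Then $|\langle y'-y,f\rangle|\le5\sqrt{\tau\zeta_i}$ for every $f:\cS\times\cA\to[0,1]$. The average of this bound over $i$ is at most $\Delta$.
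\end{lemma}

\begin{proof}
Drop the index $i$ and let $g=\langle y,f\rangle$. By \eqref{eq:w}, the function $h=\sum_{t\ge0}((P^\pi)^tf^\pi-g)$ has span at most $2\tau$ and solves $h=f^\pi-g+P^\pi h$. Shift it so that $\|h\|_\infty\le\tau$. With $(s,a)\sim y'$, stationarity under $\Ph$ gives
\[
|\langle y',f\rangle-g|=\big|\E[(\Ph h-Ph)(s,a)]\big|\le e:=\E\big|(\Ph h-Ph)(s,a)\big|.
\]
Corresponding rows $u$ of $P$ and $v$ of $\Ph$ satisfy $u-v=(\sqrt u-\sqrt v)^2+2\sqrt v(\sqrt u-\sqrt v)$ and $\sum(\sqrt u-\sqrt v)^2\le\KL(v\|u)\le\zeta$. Pairing the identity with $h-vh$ gives
\[
|(u-v)h|\le2\tau\zeta+2\sqrt{\zeta\operatorname{Var}_v(h)}.
\]
By stationarity and Jensen's inequality,
\[
\E\operatorname{Var}_{\Ph(\cdot\mid s,a)}(h)\le\E\big[h(s)^2-(\Ph^\pi h)(s)^2\big]\le2\tau\,\E\big|(h-\Ph^\pi h)(s)\big|\le2\tau(1+e).
\]
With $x=\sqrt{\tau\zeta}$ we obtain $e\le2x^2+2x\sqrt{2(1+e)}\le2x^2+3x(1+e/2)$. This gives $e\le5x$ when $x\le1/5$. When $x>1/5$ the claimed bound exceeds $1$ and is trivial. The last statement follows from Lemma~\ref{lem:acc} and $5\sqrt2\le8$.
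\end{proof}

Let $f=(f_i)_i$ range over the $K+1$ families $(r_i)_i,(c_{1,i})_i,\dots,(c_{K,i})_i$. Write $\bar f_i$ for the stationary mean of $f_i$ under $\pih_i$ and the true kernel $P_i$.

\begin{lemma}\label{lem:prefix}
Run $\Pid$ in the true system. There are random variables $\Xi_t\ge0$ with $\|\Xi_t\|_{L^p}\le C\tau\sqrt{pN}$ such that, for all $f$, all $t$ and all $0\le j\le N$,
\[
\Big|\sum_{i\le j}\big(f_i(S_{i,t},A^\circ_{i,t})-\bar f_i\big)\Big|\le\Xi_t+Nw_t+\sum_{\ell=0}^{t-1}w_\ell\,(j-N_{t-1-\ell})^+ .
\]
\end{lemma}

\begin{proof}
At each time $u$, draw ideal successors $S^\circ_{i,u+1}\sim P_i(\cdot\mid S_{i,u},A^\circ_{i,u})$ independently for all arms, and use them as the true successors of the arms $i\le N_u$. Put $\varphi_{i,\ell}=(P_i^{\pih_i})^\ell f_i^{\pih_i}-\bar f_i$. By \eqref{eq:w}, its span and sup norm are at most $w_\ell$. Telescoping gives
\begin{align*}
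f_i(S_{i,t},A^\circ_{i,t})-\bar f_i={}&\big[f_i(S_{i,t},A^\circ_{i,t})-f_i^{\pih_i}(S_{i,t})\big]+\sum_{\ell<t}\big[\varphi_{i,\ell}(S^\circ_{i,t-\ell})-\varphi_{i,\ell+1}(S_{i,t-1-\ell})\big]\\
&+\varphi_{i,t}(S_{i,0})+\sum_{\ell<t}\big[\varphi_{i,\ell}(S_{i,t-\ell})-\varphi_{i,\ell}(S^\circ_{i,t-\ell})\big].
\end{align*}
The $\ell$th bracket on the second line vanishes unless $i>N_{t-1-\ell}$. That line therefore contributes the last two terms of the claim.

Let $\Xi_t$ be the maximum, over $f$ and $j$, of the absolute value of the first line summed over $i\le j$. Given $\bm S_t$, the first brackets are independent across $i$, centered and bounded by $1$. Given $\bm S_{t-1-\ell}$, the $\ell$th brackets of the sum are independent across $i$, centered and bounded by $w_\ell$. For $N$ independent centered variables bounded by $w$, the inequalities of Hoeffding and Doob bound the $L^p$ norm of the largest absolute partial sum by $Cw\sqrt{pN}$. Now add these bounds over $\ell$. The maximum over $f$ costs a factor $(K+1)^{1/p}\le2$.
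\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{Step 1: The empirical LP.}
Take the policies induced by a true optimal solution of \eqref{eq:lp}, and choose stationary laws for them under the $\Ph_i$. By Lemma~\ref{lem:occ}, these have average reward at least $\rel-\Delta$ and average costs at most $\alpha_k+\Delta$. Mixing in idle occupancy measures with weight $\Delta/(\alpha+\Delta)$ makes them feasible. So the empirical optimum is at least $\rel-\Delta-\Delta/\alpha$. Applying Lemma~\ref{lem:occ} to the $\pih_i$ gives
\begin{equation}\label{eq:rbar}
\frac1N\sum_i\bar r_i\ge\rel-3\Delta/\alpha .
\end{equation}
The arms $j+1,\dots,N$ contain at least $(N-j)/d-2$ of the blocks in \eqref{eq:blocks}. For active $k$ this gives $\sum_{i\le j}\widehat C_{k,i}\le\alpha_kN-\kappa(N-j)+1$. The same holds for inactive $k$ because $\kappa\le\alpha_k/2$. By Lemma~\ref{lem:occ}, for all $k$ and $j$,
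\begin{equation}\label{eq:slope}
\sum_{i\le j}\bar c_{k,i}\le\alpha_kN-\kappa(N-j)+1+N\Delta .
\end{equation}

\emph{Step 2: Few arms are overruled.}
Let $D_t=N-N_t$. If $D_t\ge1$, the prefix of length $j=N_t+1$ exceeds some budget. Lemma~\ref{lem:prefix} and \eqref{eq:slope} then give
\begin{equation}\label{eq:rec}
\kappa D_t\le\big(\Xi_t+Nw_t+N\Delta+4\tau\big)+\sum_{\ell<t}w_\ell\,(D_{t-1-\ell}-D_t)^+,
\end{equation}
where we used $\kappa+1+2\tau\le4\tau$. This also holds when $D_t=0$. Convexity of $x\mapsto x^p$ gives
\begin{equation}\label{eq:convex}
x^{p-1}(z-x)^+\le z^p/p\qquad\text{for }x,z\ge0 .
\end{equation}
Let $m=\limsup_t\|D_t\|_{L^p}\le N$. Multiply \eqref{eq:rec} by $D_t^{p-1}$, take expectations, and apply H\"older's inequality and \eqref{eq:convex}. Letting $t\to\infty$ yields
\[
\kappa m^p\le m^{p-1}\big(N\Delta+C\tau\sqrt{pN}\big)+\frac{2\tau}{p}\,m^p .
\]
Since $2\tau/p=\kappa/2$, we conclude that $m\le\bar m:=\frac2\kappa\big(N\Delta+C\tau\sqrt{pN}\big)$. We take $C$ large enough that $\bar m\ge\max\{1,\sup_t\E\Xi_t\}$.

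\emph{Step 3: The reward.}
Fix $j=(N-\lceil\bar m\rceil)^+$. Then $(j-N_t)^+\le(D_t-\bar m)^+$, so \eqref{eq:convex} with $x=\bar m$ gives $\limsup_t\E(j-N_t)^+\le\bar m/p$. The total reward at time $t$ is at least $\sum_{i\le j}r_i(S_{i,t},A^\circ_{i,t})-(j-N_t)^+$. By Lemma~\ref{lem:prefix},
\[
N\rho^{\Pid}(\bs_0)\ge\sum_{i}\bar r_i-\lceil\bar m\rceil-\sup_t\E\Xi_t-(2\tau+1)\frac{\bar m}{p}\ge\sum_i\bar r_i-4\bar m .
\]
With \eqref{eq:rbar}, the gap is at most $3\Delta/\alpha+4\bar m/N\le C\Delta/\kappa+C(\tau/\kappa)^{3/2}/\sqrt N$. The bound $1/\kappa\le16K/\alpha^2$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Proof roadmap.}
Each arm hides one bit that determines its better action. The data reveal few of these bits. A stationary policy also sees the joint state, and could try to use it as a memory for further learning. We use hypercontractivity to show that this memory holds little information.

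\paragraph{Step 1: The instances.}
Let $q=1/\tau$, let $\varepsilon=\frac18\min\{1,\sqrt{N\tau/M}\}$, and let $\theta\in\{0,1\}^N$. Take $\cS=\cA=\{0,1\}$, zero costs, $r_i(s,a)=s$, and
\[
P_i(0\mid1,a)=q,\qquad P_i(1\mid0,a)=q\big(1+\varepsilon(-1)^{a+\theta_i}\big).
\]
Under any single-arm policy, the second eigenvalue has modulus at most $1-15q/8$. Since $e^{-15/8}<1/4$, Assumption~\ref{ass:mix} holds.

All transition probabilities are positive, so a stationary policy $\Pi$ has a unique stationary law $\nu$ on $\{0,1\}^N$. Draw $\bm X\sim\nu$ and $\bm B\sim\Pi(\cdot\mid\bm X)$, and set $W=\sum_i\I\{X_i=0\}(-1)^{B_i+\theta_i}$. Flow balance in each arm gives $\rho^\Pi=\frac12+\frac{\varepsilon}{2N}\E[W\mid\theta,\Pi]$. The policy that always plays $\theta$ has $\E W=N/(2+\varepsilon)$. Therefore
\[
\rho^\star-\rho^\Pi\ge\Gamma:=\frac\varepsilon2\Big(\frac1{2+\varepsilon}-\frac{\E[W\mid\theta,\Pi]}N\Big),\qquad\text{and}\qquad\Gamma\le\frac{3\varepsilon}4 .
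\]

\paragraph{Step 2: The joint state is nearly uniform.}
Let $\upsilon$ be the uniform law on $\{0,1\}^N$. We claim that $\KL(\nu\|\upsilon)\le N\varepsilon^2$. Let $Q$ be the law of two consecutive states $(\bm X,\bm X')$ in stationarity. Under a reference law $Q_0$, let $\bm X\sim\upsilon$ and obtain $\bm X'$ by flipping each bit independently with probability $q$. Bounding relative entropy by the $\chi^2$ divergence gives
\begin{equation}\label{eq:onekl}
\KL\big(\mathrm{Ber}(q(1\pm\varepsilon))\,\|\,\mathrm{Ber}(q)\big)\le\frac{q\varepsilon^2}{1-q}.
\end{equation}
By the chain rule and convexity, $\KL(Q\|Q_0)\le\KL(\nu\|\upsilon)+Nq\varepsilon^2/(1-q)$.

The hypercontractive inequality on the cube \citep[Ch.~9]{odonnell} states that $\E_{Q_0}[f(\bm X)f(\bm X')]\le\|f\|_{L^{2-2q}(\upsilon)}^2$ for $q\le1/2$. Take $f=(\nu/\upsilon)^{1/(2-2q)}$, which has norm one. Both marginals of $Q$ equal $\nu$, so the Donsker--Varadhan inequality gives
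\[
\frac{\KL(\nu\|\upsilon)}{1-q}=\E_Q\log\big(f(\bm X)f(\bm X')\big)\le\KL(Q\|Q_0).
\]
Comparing the two bounds on $\KL(Q\|Q_0)$ proves the claim.

\paragraph{Step 3: Change of measure.}
Draw $\theta$ uniformly. Let $\P$ be the joint law of $\theta$, the learner's transcript, $\Pi$, $\bm X$ and $\bm B$. Define $\P_0$ in the same way, except that queries are answered with $\varepsilon=0$ and $\bm X$ is drawn independently from $\upsilon$. The chain rule, \eqref{eq:onekl} and Step~2 give
\[
\KL(\P\|\P_0)\le2Mq\varepsilon^2+N\varepsilon^2\le3N/64 .
\]
Under $\P_0$, the vector $\theta$ is independent of $(\bm X,\bm B)$, so $\E_0e^{\lambda W}\le e^{\lambda^2N/2}$ for all $\lambda$. The Donsker--Varadhan inequality, optimized over $\lambda$, gives $\E W\le\sqrt{2N\,\KL(\P\|\P_0)}\le N\sqrt6/8$. Hence
\[
\E\Gamma\ge\frac\varepsilon2\Big(\frac8{17}-\frac{\sqrt6}8\Big)\ge0.08\,\varepsilon .
\]
As $\Gamma\le0.75\varepsilon$, it follows that $\P(\Gamma\ge0.04\varepsilon)\ge0.04/0.75>1/20$. Some value of $\theta$ attains this probability, which proves the theorem.\qed

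\section{Proof of Theorem~\ref{thm:rb}}\label{sec:rbproof}

\paragraph{Proof roadmap.}
Once the support of $y^\star$ is identified, the local rule loses nothing against the true LP, whatever estimation error remains. This is the mechanism behind the exponential planning bounds of \citet{gast} and \citet{hongTS}. We show that the true system rarely leaves $\cE$ and returns to it quickly. All constants in this section depend only on $(P,r,\alpha)$. We may assume that $N$ is large, since the gap never exceeds one.

\paragraph{Model accuracy.}
Let $Z=\max_{s,a}\TV(\Ph(\cdot\mid s,a),P(\cdot\mid s,a))$. We use the following part of \citet[Theorem~3]{wu}. Under Assumption~\ref{ass:rb} there are constants $z_0>0$ and $\Lambda\ge1$ such that, if $Z\le z_0$, the empirical LP has a unique solution $\yh$, its support equals that of $y^\star$, the matrix $\widehat\Phi$ has spectral radius below one, and
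\begin{equation}\label{eq:pert}
\yh\ge y^\star/2,\qquad\|\yh-y^\star\|_\infty\le\Lambda Z,\qquad I\preceq\Uh\preceq\Lambda I .
\end{equation}
In particular, $\vartheta\ge\vartheta_0:=\min_ay^\star(\tilde s,a)/(2\sqrt S)$. We will decrease $z_0$ twice below. Lemma~\ref{lem:acc} for a single arm shows that $Z\le z_0$ with probability at least $1-\eta$ once $n\ge(S+\log(2/\eta))/z_0^2$. Fix such data.

\paragraph{Step 1: Staying in $\cE$.}
For $x\in\cE$, the local rule prescribes the state-action frequencies $y_x(s,a)=x(s)\pih(a\mid s)$ for $s\ne\tilde s$, and
\[
y_x(\tilde s,a)=\yh(\tilde s,a)-\sum_{s\ne\tilde s}\pih(a\mid s)(x-\muh)(s)\ge\yh(\tilde s,a)-\sqrt S\,\|x-\muh\|_{\Uh}\ge0 .
\]
These are multiples of $1/N$, so the rule is feasible. Direct substitution gives $y_x\Ph-\muh=(x-\muh)\widehat\Phi$. Since $\widehat\Phi\Uh\widehat\Phi^\top=\Uh-I\preceq(1-1/\Lambda)\Uh$, we obtain
\[
\|y_xP-\muh\|_{\Uh}\le\Big(1-\frac1{2\Lambda}\Big)\vartheta+2\sqrt\Lambda\,Z\le\vartheta-\frac{\vartheta_0}{4\Lambda}
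\]
after decreasing $z_0$. Given the states and actions at time $t$, the vector $x_{t+1}$ is an average of $N$ independent indicator vectors and has mean $y_{x_t}P$. By Hoeffding's inequality,
\begin{equation}\label{eq:stay}
\P(x_{t+1}\notin\cE\mid\bm S_t)\le Ce^{-cN}\qquad\text{whenever }x_t\in\cE .
\end{equation}

\paragraph{Step 2: Returning to $\cE$.}
Set
\[
\beta=\frac{\vartheta_0}{5\sqrt\Lambda},\qquad\xi=\frac\beta2\min\{\alpha,1-\alpha\},\qquad J=\lceil1/\xi\rceil,\qquad b=\Big\lfloor\frac{(1-\beta)N}{J}\Big\rfloor .
\]
The set $\cE$ contains the $\ell_1$ ball of radius $5\beta$ around $\muh$. Choose $\ell\ge1$ so that every row of $(P^{\pi^\star})^\ell$ is within $\xi/4$ of $\mu^\star$ in $\ell_1$. By \eqref{eq:pert} and $\mu^\star>0$, after decreasing $z_0$ again, every row of $(P^{\pih})^\ell$ is within $\xi/2$ of $\muh$. The same then holds for all higher powers.

Run the ID rule alone for $T=J\ell$ steps from any state. For $0\le j<J$, let block $j$ consist of arms $jb+1,\dots,(j+1)b$. At time $j\ell$, attach to each arm of block $j$ a copy that starts in the same state and always follows $\pih$ under $P$. The arm and its copy share ideal actions and transitions until the arm is first overruled. Given the state at time $j\ell$, the copies in block $j$ are independent.

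By Hoeffding's inequality and a union bound, the following holds with probability at least $1-Ce^{-cN}$. For all $j$ and all $t\in[(j+1)\ell,T]$, the empirical state-action law of the copies in block $j$ is within $\xi$ of $\yh$ in $\ell_1$. On this event, at any time $t\in[j\ell,(j+1)\ell)$, the number of copies in blocks $0,\dots,j$ that request action $1$ is at most
\[
jb(\alpha+\xi)+b\le(1-\beta)\alpha N+2\xi N\le\alpha N .
\]
Likewise, at most $(1-\alpha)N$ of them request action $0$. By induction on $t$, no arm is overruled after its copy is attached. Hence
\[
\|x_T-\muh\|_1\le\xi+2(1-Jb/N)\le\xi+2\beta+2J/N\le5\beta
\]
for $N\ge J/\beta$, and so $x_T\in\cE$.

The policy $\Psw$ agrees with the ID rule until $\cE$ is first visited. From any state it therefore reaches $\cE$ within $T$ steps with probability at least $1-Ce^{-cN}$. Apply this from time $t-T$ and use \eqref{eq:stay} for the remaining steps. This gives $\P(x_t\notin\cE)\le(T+1)Ce^{-cN}$ for all $t\ge T$.

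\paragraph{Step 3: The gap.}
The long-run state-action frequency $y$ of $\Psw$ is feasible for the true LP. By \eqref{eq:slack} and strong duality, $\rel-\rho^{\Psw}(\bs_0)=\langle y,\Psi\rangle$ for an optimal dual solution. The local rule uses only pairs in the support of $y^\star$, where $\Psi=0$ by complementary slackness. So the gap is at most $\max\Psi\cdot\limsup_t\P(x_t\notin\cE)$, and Step~2 completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lip}}\label{sec:lipproof}

\subsection{Proof Outline}

Fix a $\tau$-mixing kernel $P$. Let $R=P(\cdot\mid\cdot,0)$ be the idle chain and let $\mu$ be its stationary law. A \emph{controlled process} is a sequence of states and actions $(X_t,B_t)$, adapted to a filtration $(\cF_t)$, such that $X_{t+1}\sim P(\cdot\mid X_t,B_t)$ given $\cF_t$. One arm of a WCMDP under any policy is an example.

Step~1 shows that no controlled process can stay away from the states that the idle chain visits often. Step~2 deduces that an independent idle chain soon meets it. This is a hitting problem with a moving target, of the kind studied by \citet{sw}; we give a direct argument. Step~3 turns the meeting time into a bound on values.

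\subsection{Step 1: A set that cannot be avoided}

\begin{lemma}\label{lem:hit}
Let $G=\{s:\mu(s)\ge1/(8S\tau)\}$. From any almost surely finite stopping time, the conditional expected time until a controlled process is in $G$ is at most $4\tau$.
\end{lemma}

\begin{proof}
We have $\mu(G^c)\le1/(8\tau)$. The idle chain started from $\mu$ therefore lies in $G$ at all times $0,\dots,\tau$ with probability at least $1-(\tau+1)/(8\tau)\ge3/4$.

Let $\pi$ be any deterministic stationary policy that idles on $G$. It moves like the idle chain until it leaves $G$, so $\mu(P^\pi)^\tau(G)\ge3/4$. By \eqref{eq:w}, $(P^\pi)^\tau(s,G)\ge1/4$ for every $s$. The expected hitting time $u^\pi(s)$ of $G$ is thus at most $4\tau$.

Among these policies, choose $\pi$ maximizing $\sum_su^\pi(s)$, and write $u=u^\pi$. We claim that
\begin{equation}\label{eq:super}
u(s)\ge1+\sum_{s'}P(s'\mid s,a)u(s')\qquad\text{for all }s\notin G\text{ and }a\in\cA .
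\end{equation}
If this fails at $(s,a)$, let $\pi'$ play $a$ at $s$ and agree with $\pi$ elsewhere. Then $u\le1+P^{\pi'}u$ off $G$, strictly at $s$. Iterating along the chain stopped at $G$ gives $u\le u^{\pi'}$, strictly at $s$, which contradicts the choice of $\pi$.

By \eqref{eq:super}, $u(X_t)+t$ is a supermartingale until $G$ is reached, for every controlled process. Optional stopping finishes the proof.
\end{proof}

\subsection{Step 2: An idle arm meets any controlled arm}

\begin{lemma}\label{lem:meet}
Let $(X_t,B_t)$ be a controlled process. Let $(Y_t)$ be an idle chain, started at any state and independent of $\cF_\infty$. Then $\sigma=\min\{t\ge0:X_t=Y_t\}$ satisfies $\E\sigma\le164S\tau^2$.
\end{lemma}

\begin{proof}
Define visits of $X$ to $G$ that are at least $\tau$ steps apart:
\[
t_0=\min\{t\ge0:X_t\in G\},\qquad t_{j+1}=\min\{t\ge t_j+\tau:X_t\in G\}.
\]
By Lemma~\ref{lem:hit}, $\E t_0\le4\tau$ and $\E[t_{j+1}-t_j\mid\cF_{t_j}]\le5\tau$. Let $x_j=X_{t_j}$ and $J=\min\{j:Y_{t_j}=x_j\}$, so that $\sigma\le t_J$.

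Condition on $\cF_\infty$. This fixes all $t_j$ and $x_j$, and $Y$ remains an idle chain. Define
\[
v_j(y)=\sum_{m\ge j}\big(R^{t_m-t_j}(y,x_m)-\mu(x_m)\big).
\]
By \eqref{eq:w}, the $m$th term is at most $2^{-(m-j)}$ in absolute value, so $|v_j|\le2$. The Markov property gives
\[
\E\big[v_{j+1}(Y_{t_{j+1}})-v_j(Y_{t_j})\mid\cF_\infty,Y_0,\dots,Y_{t_j}\big]=\mu(x_j)-\I\{Y_{t_j}=x_j\}.
\]
On $\{j<J\}$ the right side is at least $1/(8S\tau)$. Summing over $j<\min\{J,m\}$ and taking expectations gives $\E\min\{J,m\}/(8S\tau)\le4$ for every $m$. Hence $\E J\le32S\tau$.

The event $\{J>j\}$ is determined by $\cF_{t_j}$ and $Y$. Since $Y$ is independent of $\cF_\infty$, we also have $\E[t_{j+1}-t_j\mid\cF_{t_j},Y]\le5\tau$. Therefore
\[
\E t_J=\E t_0+\sum_{j\ge0}\E\big[(t_{j+1}-t_j)\I\{J>j\}\big]\le4\tau+5\tau\cdot32S\tau\le164S\tau^2 .\qedhere
\]
\end{proof}

\subsection{Step 3: Completing the proof of Theorem~\ref{thm:lip}}

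Run a discount-optimal policy from $\bx$, and call the resulting states and actions $(\bm X_t,\bm B_t)$. Let $Y$ be an independent idle chain of arm $i$ started at $s_i$, and let $\sigma$ be the first time at which $Y_t=X_{i,t}$. Define $(\bm S_t,\bm A_t)$ to equal $(\bm X_t,\bm B_t)$, except that
\[
(S_{i,t},A_{i,t})=(Y_t,0)\qquad\text{for }t<\sigma .
\]
Then $\bm S_0=\bs$. The action $\bm A_t$ is feasible at $\bm S_t$, because the only change replaces nonnegative costs by zero. Given the history of both $\bm X$ and $Y$ up to time $t$, including $\bm B_t$, the state $\bm S_{t+1}$ has law $\bP(\cdot\mid\bm S_t,\bm A_t)$. Iterating the Bellman inequality along this process gives
\[
V(\bs)\ge\E\sum_{t\ge0}\gamma^t\bm r(\bm S_t,\bm A_t)\ge V(\bx)-\frac1N\,\E\sum_{t<\sigma}\gamma^t .
\]
The last expectation is always at most $1/(1-\gamma)$. If $P_i$ is $\tau$-mixing, it is at most $H$ by Lemma~\ref{lem:meet}, applied to $(X_{i,t},B_{i,t})$ with the filtration of $(\bm X,\bm B)$. Exchanging $\bs$ and $\bx$ completes the proof.\qed

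\section{Conclusion}

Under single-arm uniform mixing, a heterogeneous WCMDP can be learned to accuracy $\epsilon$ from $O(\epsilon^{-2})$ samples per arm, for every $N$ and $\epsilon$, and this rate is optimal for stationary policies. The $1/\sqrt N$ term in the earlier guarantee comes from approximate planning and is not a statistical limit.

Two questions remain. The first is the exact dependence on $S$, $A$ and $\tau$: Theorem~\ref{thm:main} scales as $\tau^2$ and the lower bound as $\sqrt\tau$, and Theorem~\ref{thm:id} closes this gap only for large $N$. The second is whether Theorem~\ref{thm:main} extends to equality constraints, under which an arm cannot always idle.

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal}
R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}, 2020. arXiv:1904.02291.

\bibitem[Akbarzadeh and Mahajan(2022)]{am}
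N.~Akbarzadeh and A.~Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem[Gast et~al.(2023)]{gast}
N.~Gast, B.~Gaujal, and C.~Yan. Exponential asymptotic optimality of Whittle index policy. \emph{Queueing Systems}, 2023.

\bibitem[Hong et~al.(2023)]{hongFTVA}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. In \emph{NeurIPS}, 2023.

\bibitem[Hong et~al.(2024a)]{hongID}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024.

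\bibitem[Hong et~al.(2024b)]{hongTS}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv preprint, 2024.

\bibitem[Hong et~al.(2026)]{hong26}
Y.~Hong, X.~Zhang, Q.~Xie, Y.~Chen, and W.~Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.

\bibitem[Jin and Sidford(2021)]{jin}
Y.~Jin and A.~Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. arXiv:2106.07046, 2021.

\bibitem[Kellerer et~al.(2004)]{kpp}
H.~Kellerer, U.~Pferschy, and D.~Pisinger. \emph{Knapsack Problems}. Springer, 2004.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Osband and Van~Roy(2014)]{osband}
I.~Osband and B.~Van~Roy. Near-optimal reinforcement learning in factored MDPs. In \emph{NeurIPS}, 2014.

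\bibitem[Sousi and Winkler(2014)]{sw}
P.~Sousi and P.~Winkler. Mixing times and moving targets. \emph{Combinatorics, Probability and Computing}, 2014.

\bibitem[Wang et~al.(2023)]{wbg}
S.~Wang, J.~Blanchet, and P.~Glynn. Optimal sample complexity for average reward Markov decision processes. arXiv:2310.08833, 2023.

\bibitem[Whittle(1988)]{whittle}
P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A:287--298, 1988.

\bibitem[Wu et~al.(2026)]{wu}
T.~Wu, M.~Zurek, W.~Wang, and Q.~Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

\bibitem[Xiong et~al.(2022)]{xiong}
G.~Xiong, S.~Wang, and J.~Li. Learning infinite-horizon average-reward restless multi-action bandits via index awareness. In \emph{NeurIPS}, 2022.

\bibitem[Zhang et~al.(2025)]{zhang}
X.~Zhang, Y.~Hong, and W.~Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv preprint, 2025.

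\bibitem[Zurek and Chen(2024)]{zc24}
M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

\bibitem[Zurek and Chen(2026)]{zc26}
M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

\end{document}
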